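\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Non-negative Gaussian super-resolution in several dimensions: recovery and dual certificates from randomly perturbed samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of $K$ non-negative point sources in $[0,1]^d$, with no separation condition, from samples of their convolution with a Gaussian of width $\sigma\le1$. On the line, any $2K+1$ samples suffice. For $d\ge2$, the existing guarantees use tensor grids of $(2K+1)^d$ samples. Let $d$ be fixed and let $N\ge\max\{K,\sigma^{-3d}\}$ be large. We prove that $O(N\log N)$ samples at arbitrary locations in the cube suffice, with high probability, once each location is independently perturbed at random. The perturbation may be as small as any fixed inverse power of $N$. A single draw serves all signals, and gives each of them a dual certificate with bounds on its norm and curvature. For $K\ge\sigma^{-3d}$, the number of samples is optimal up to the logarithm. General position cannot replace the perturbation: for any number of samples, there is an open set of locations at which even one source is not determined.
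\end{abstract}

\section{Problem setup}

In non-negative super-resolution, a finite collection of point sources has to be located from a few samples of a blurred image. Let $I=[0,1]^d$, write $|\cdot|$ for the Euclidean norm, and let $\phi(t)=e^{-|t|^2/\sigma^2}$. The signal and the measurements are
\begin{equation*}
  x=\sum_{k=1}^K a_k\delta_{t_k},
  \qquad
  y_j=(\phi*x)(s_j)=\int_I\phi(t-s_j)\,x(\dif t),\quad j=1,\ldots,M,
\end{equation*}
with $a_k>0$ and $t_k,s_j\in I$. One estimates $x$ by the program
\begin{equation}
  \min_{\hat x\ge0}\int_I\hat x(\dif t)
  \quad\text{subject to}\quad
  (\phi*\hat x)(s_j)=y_j,\quad j=1,\ldots,M,
  \label{eq:primal}
\end{equation}
or by its dual
\begin{equation}
  \max_{\lambda\in\R^M}\ \mathbf y^T\lambda
  \quad\text{subject to}\quad
  q_\lambda(t):=\sum_{j=1}^M\lambda_j\phi(t-s_j)\le1,\quad\forall t\in I.
  \label{eq:dual}
\end{equation}
A \emph{dual certificate} is a function $q_{\lambda^*}$ that equals $1$ at the sources and is smaller than $1$ elsewhere on $I$. For $d=1$, Chr\'etien, Thompson and Toader \cite{ctt1} start from such a certificate and bound the error in the sources caused by an error in $\lambda^*$. Their bound depends on the norm of $\lambda^*$ and on the curvature of the certificate. In \cite{ctt2}, they give the extension to several dimensions as their reason for preferring the dual approach to matrix pencil methods. That extension raises a prior question: which sample sets admit certificates?

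On the line, any $2K+1$ distinct samples determine $x$ among non-negative measures, however close the sources are \cite{schiebinger,ettt}. The reason is Descartes' rule of signs: if $\hat x\ge0$ and $\hat x\ne x$, then $\phi*(\hat x-x)$ has at most $2K$ zeros. For $d\ge2$, this function can vanish on a hypersurface. The guarantees for Gaussian samples without separation that we know of reduce the problem to the line by using a tensor grid. They need $(2K+1)^2$ samples in the plane \cite{ebt} and $(2K+1)^d$ in general \cite{kr}. With specially designed measurement functions, $O(dK^2)$ measurements are enough \cite{kw}. Off-the-grid compressed sensing achieves a nearly linear number of random measurements, but it assumes separated sources \cite{tang,pkp}. Parameter counting \cite{sontag} shows that $O(dK)$ generic samples distinguish $x$ from other $K$-sparse signals. It does not apply to \eqref{eq:primal}, where the competing measures form an infinite-dimensional cone.

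In this paper, we show that the one-dimensional picture survives in every fixed dimension, up to a logarithm, provided that the sample locations are slightly perturbed at random and the kernel is not too narrow. The model of a worst-case input followed by a small random perturbation is that of smoothed analysis \cite{st}.

\section{Bound on the number of samples as their locations are perturbed}

We state three theorems. The first replaces Descartes' rule, the second applies it to \eqref{eq:primal} and \eqref{eq:dual}, and the third shows that hypotheses of this kind are needed.

Let $\mathcal H_K$ be the set of finite signed measures on $I$ that are non-negative outside some set of at most $K$ points. It contains $\hat x-x$ for every $\hat x\ge0$. We measure its elements by
\begin{equation*}
  \|h\|_\phi^2=\iint\phi(t-t')\,h(\dif t)\,h(\dif t').
\end{equation*}
This is a norm, because $\phi$ has a positive Fourier transform, and it dominates $\sup_{\R^d}|\phi*h|$.

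\begin{theorem}
\textbf{(Number of samples that can be small)}
Fix integers $d\ge1$ and $\kappa\ge2$. There is a constant $C=C(d,\kappa)$ with the following property. Let $N\ge2$ be an integer, let $M\le N^\kappa$, and let $s_1,\ldots,s_M$ be independent random points of $I$, each with a density bounded by $N^\kappa$. With probability at least $1-N^{-N}$, the following holds simultaneously for all $1\le K\le N$, all $\sigma\in[N^{-1/(3d)},1]$ and all $h\in\mathcal H_K$. For all but at most $CN\log N$ indices $j$,
\begin{equation}
  \|h\|_\phi\le B\,|(\phi*h)(s)|
  \quad\text{for all } s\in I \text{ with } |s-s_j|\le N^{-C},
  \qquad\text{where } B=N^{CK}e^{C/\sigma^2}.
  \label{eq:main}
\end{equation}
In particular, if $h\neq 0$, then $\phi*h$ vanishes at no more than $CN\log N$ of the samples.
\label{thm:zeros}
\end{theorem}

The samples need not be identically distributed or spread out. One may start from any points of $I$, for instance on a coarse grid, a line or a circle, and move each one uniformly within a subcube of side $N^{-\kappa/d}$. Uniform sampling of $I$ is also covered. Since \eqref{eq:main} holds on a neighbourhood of $s_j$, the locations may afterwards be rounded to $O(\log N)$ bits.

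\begin{theorem}
\textbf{(Recovery and dual certificates)}
The constant $C$ can be chosen so that the following also holds on the event of Theorem~\ref{thm:zeros}, for the same range of $K$ and $\sigma$. Let $J$ be any set of more than $CN\log N$ indices, and let $x$ be any non-negative signal with $K$ sources in $I$.
\begin{enumerate}
\item If $\hat x\ge0$ is a measure on $I$ with $|(\phi*\hat x)(s_j)-y_j|\le\varepsilon$ for all $j\in J$, then
\begin{equation*}
  \|\hat x-x\|_\phi\le B\varepsilon,
  \qquad
  \int_I\prod_{k=1}^K|t-t_k|^2\,\hat x(\dif t)\le B\varepsilon .
\end{equation*}
In particular, $x$ is the only feasible point of \eqref{eq:primal}.
\item Program \eqref{eq:dual} has a solution $\lambda^*$, supported on $J$, with $\|\lambda^*\|_1\le B$ and
\begin{equation}
  q_{\lambda^*}(t_k)=1\quad\forall k,
  \qquad
  q_{\lambda^*}(t)\le1-\prod_{k=1}^K|t-t_k|^2\quad\forall t\in I.
  \label{eq:cert}
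\end{equation}
\end{enumerate}
\label{thm:cert}
\end{theorem}

For fixed $d$ and $\sigma$ and large $K$, we may take $N=K$, so $O(K\log K)$ samples suffice. At least $(d+1)K$ are needed, because an open subset of $\R^{(d+1)K}$ has no continuous injection into a Euclidean space of lower dimension. The set $J$ may be chosen after the samples and the signal, so the guarantee withstands adversarial erasures.

Theorem~\ref{thm:cert} bounds the two quantities on which the analysis in \cite{ctt1} depends. Besides the bound on the norm, \eqref{eq:cert} gives the curvature bound
\begin{equation*}
  -\nabla^2q_{\lambda^*}(t_k)\succeq 2\prod_{l\ne k}|t_k-t_l|^2\cdot\mathrm{Id}
\end{equation*}
at every interior source. Moreover, if $\|\lambda-\lambda^*\|_1\le\varepsilon$, then $\{t\in I: q_\lambda(t)\ge1-\varepsilon\}$ contains all the sources and lies within distance $(2\varepsilon)^{1/(2K)}$ of them.

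\begin{theorem}
\textbf{(Limits of the hypotheses)}
Let $d\ge2$ and let $c$ be the centre of $I$.
\begin{enumerate}
\item If one coordinate takes at most $K$ values on the samples, then some signal with at most $K$ sources is not the unique solution of \eqref{eq:primal}. Hence an exact tensor grid needs more than $K^d$ samples.
\item For every $M$ and $\sigma$, there is a non-empty open set of configurations $(s_1,\ldots,s_M)$ for which $\delta_c$ has the same samples as another non-negative measure.
\item Let $M\ge3$, and let the $s_j$ lie within $M^{-3}$ of the respective vertices of a regular $M$-gon with centre $c$ and radius $1/4$. If $\sigma^{-2}\ge2M^2\log(4M)$, then $\delta_c$ has the same samples as another non-negative measure.
\item If $\|h\|_\phi\le B'\sup_I|\phi*h|$ for all $h\in\mathcal H_K$, then $B'\ge\sqrt{(2K-1)!}\,(\sigma/\sqrt2)^{2K-1}$.
\end{enumerate}
\label{thm:limits}
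\end{theorem}

Thus perturbing a tensor grid reduces the number of samples it needs from order $K^d$ to $O(K\log K)$. By part 2, the bad configurations have positive volume, so the size of the perturbation matters. By part 3, Theorem~\ref{thm:zeros} requires some inverse polynomial lower bound on $\sigma$. By part 4, for fixed $\sigma$ and $N=K$, the growth $B=K^{O(K)}$ cannot be avoided even when the image is observed on all of $I$.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:zeros}}

The key step is to replace $h$ by a measure with $O(N\log N)$ atoms. The image $\phi*h$ may be exponentially small on most of $I$, so an error that is small relative to $\|h\|_\phi$ would not be enough. We make the error small relative to the derivatives of the image at every point. A counting argument then shows that, at most samples, the derivatives of the sparse approximation are controlled by its value.

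All constants depend only on $d$ and $\kappa$. We assume throughout that $N$ exceeds a sufficiently large constant. For smaller $N$, Theorems~\ref{thm:zeros} and~\ref{thm:cert} are vacuous once $CN\log N\ge N^\kappa$. Set
\begin{equation*}
  L=\lceil N^{1/d}\rceil,\quad D=N^2,\quad \Lambda=N^{3\kappa+2d+6},\quad
  \theta=(N\Lambda)^{-2}=N^{-b},\quad r=2\sqrt\theta,
\end{equation*}
where $b=6\kappa+4d+14$. The letters $\alpha,\beta,\gamma$ denote multi-indices, and $|\gamma|$ is the sum of the entries of $\gamma$.

We rescale by $z=\sqrt2\,t/\sigma$ and $u=\sqrt2\,s/\sigma$. Both variables lie in $Q=[0,\sqrt2/\sigma]^d$, so $u\cdot z\ge0$ and $|z|,|u|\le R:=\sqrt{2d}/\sigma$. Our assumption on $\sigma$ gives $1\le R^2\le2dL^{2/3}$. Since $\sum_{i\ge n}X^i/i!\le(eX/n)^n$ for $0\le X\le n$, it follows that
\begin{equation}
  \sum_{i\ge n}\frac{(de^2R^2)^i}{i!}\le N^{-n/(4d)}\qquad\text{for all } n\ge L.
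  \label{eq:tail}
\end{equation}

Let $\ell^2$ be the space of real square-summable sequences indexed by multi-indices, with standard basis $(\mathbf e_\gamma)$. We use the Fock space map \cite{bargmann}
\begin{equation*}
  \psi(z)=\sum_\gamma\frac{z^\gamma}{\sqrt{\gamma!}}\,\mathbf e_\gamma,
  \qquad \langle\psi(z),\psi(u)\rangle=e^{u\cdot z},
\end{equation*}
and write $\psi_n(z)$ for its truncation to $|\gamma|\le n$. Given $h\in\mathcal H_K$, let $\nu$ be its image on $Q$, multiplied by $e^{-|z|^2/2}$. Then $\nu$ is non-negative outside a set $T=\{\tau_1,\ldots,\tau_K\}\subset Q$. Put
\begin{equation*}
  v=\int\psi\,\dif\nu,\qquad F(u)=\int e^{u\cdot z}\,\nu(\dif z)=\langle v,\psi(u)\rangle.
\end{equation*}
Since $\phi(t-s)=e^{-|z-u|^2/2}$, we have
\begin{equation}
  (\phi*h)(s)=e^{-|u|^2/2}F(u),\qquad \|h\|_\phi=\|v\|.
  \label{eq:dictionary}
\end{equation}

The local size of an entire function $G$ at $u$ is
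\begin{equation*}
  [G]_u=\sum_\gamma \frac{r^{|\gamma|}}{\sqrt{\gamma!}}\,|\partial^\gamma G(u)| .
\end{equation*}
We have
$\|\partial^\gamma\psi(u)\|^2=\gamma!\sum_\alpha\binom{\alpha+\gamma}{\alpha}u^{2\alpha}/\alpha!\le\gamma!\,2^{|\gamma|}e^{2|u|^2}$,
and $\sum_\gamma\rho^{|\gamma|}\le2$ for $0\le\rho\le1/(2d)$. Therefore
\begin{equation}
  [\langle g,\psi(\cdot)\rangle]_u\le2e^{R^2}\|g\|
  \qquad\text{for all } g\in\ell^2,\ u\in Q.
  \label{eq:local}
\end{equation}

The first lemma uses positivity to control all integrals by moments of degree at most $2K$. It combines Kergin's interpolation \cite{kergin} with the classical device of double nodes at the sources. Write $\|f\|_{(n)}=\max_{|\beta|\le n}\sup_Q|\partial^\beta f|$.

\begin{lemma}
\textbf{(Control by low moments)}
If $\mu$ is a finite signed measure on $Q$ that is non-negative outside $T$, and $f$ is smooth, then
\begin{equation*}
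  \Big|\int f\,\dif\mu\Big|\le2(2dR)^{2K}\,\|f\|_{(2K)}\max_{|\beta|\le2K}\Big|\int z^\beta\,\dif\mu\Big|.
\end{equation*}
\label{lem:moments}
\end{lemma}

\begin{IEEEproof}
For $\tau\in Q$, we can write $f(z)=f(\tau)+\sum_i(z-\tau)_if_i(z)$, where $f_i(z)=\int_0^1\partial_if(\tau+\rho(z-\tau))\,\dif\rho$ and $\|f_i\|_{(n-1)}\le\|f\|_{(n)}$. Iterating with the nodes $\tau_1,\tau_1,\ldots,\tau_K,\tau_K$ gives $f=p+g$, where $p$ is a polynomial of degree less than $2K$. The absolute values of the coefficients of $p$ sum to at most
$\|f\|_{(2K)}\sum_{l<2K}(2dR)^l\le\|f\|_{(2K)}(2dR)^{2K}$.
The remainder satisfies
\begin{equation*}
  |g(z)|\le\|f\|_{(2K)}\,\omega(z),\qquad \omega(z)=d^K\prod_{k}|z-\tau_k|^2 .
\end{equation*}
Both $g$ and $\omega$ vanish on $T$, and $\mu\ge0$ elsewhere, so $|\int g\,\dif\mu|\le\|f\|_{(2K)}\int\omega\,\dif\mu$. Finally, $\omega$ has degree $2K$, and the absolute values of its coefficients sum to at most $(2dR)^{2K}$.
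\end{IEEEproof}

Fix $u\in Q$ and apply Lemma~\ref{lem:moments} to $\mu=e^{u\cdot z}\nu$ and $f=z^\gamma e^{-u\cdot z}$. The moments of $\mu$ are the derivatives $\partial^\beta F(u)$. For $|\beta|\le2K$, their absolute values are at most $r^{-2K}\sqrt{(2K)!}\,[F]_u$. By the Leibniz rule,
\begin{equation*}
  \|f\|_{(2K)}\le(|\gamma|+R)^{2K}R^{|\gamma|}\le e\,R^{2K}(2K)!\,(eR)^{|\gamma|}.
\end{equation*}
As $K\le N$, we obtain $|\int z^\gamma\dif\nu|\le N^{C_0K}(eR)^{|\gamma|}[F]_u$ for a constant $C_0$. We square this bound, divide by $\gamma!$ and sum, using $\sum_{|\gamma|=i}1/\gamma!=d^i/i!$ and \eqref{eq:tail}. For every $u\in Q$, this gives
\begin{align}
  \|v\|&\le N^{C_0K}e^{de^2R^2/2}\,[F]_u,
  \label{eq:global}\\
  \Big\|v-\int\psi_D\,\dif\nu\Big\|&\le N^{C_0K-D/(8d)}[F]_u\le N^{-L}[F]_u .
  \label{eq:trunc}
\end{align}

Next we bound the part of $\nu$ outside $T$. Let $Y\subset\ell^2$ be spanned by the vectors $\psi(\sqrt\theta\,\tau_k)$ and by the $\mathbf e_\gamma$ with $|\gamma|<L$. Then $\dim Y\le K+L^d\le3N$. Define
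\begin{equation*}
  w(z)=\dist\big(\psi(\sqrt\theta\,z),Y\big)^2 .
\end{equation*}

\begin{lemma}
\textbf{(Weighted mass away from the sources)}
The function $w$ vanishes on $T$ and satisfies $0\le w\le N^{-L}$ on $Q$. For every $u\in Q$, we have $0\le\int w\,\dif\nu\le[F]_u$.
\label{lem:mass}
\end{lemma}

\begin{IEEEproof}
The vanishing on $T$ is immediate. By \eqref{eq:tail}, $w(z)\le\sum_{i\ge L}(\theta R^2)^i/i!\le\theta^L\le N^{-L}$. The matrix entries of the orthogonal projection onto $Y^\perp$ have absolute value at most $1$. Hence $w(z)=\sum_\gamma w_\gamma z^\gamma$ with
\begin{equation*}
  |w_\gamma|\le\theta^{|\gamma|/2}\sum_{\alpha+\beta=\gamma}\frac1{\sqrt{\alpha!\beta!}}\le\frac{r^{|\gamma|}}{\sqrt{\gamma!}} .
\end{equation*}
The measure $w\nu$ is non-negative, and $e^{u\cdot z}\ge1$ on $Q$. Thus
$\int w\,\dif\nu\le\int we^{u\cdot z}\dif\nu=\sum_\gamma w_\gamma\partial^\gamma F(u)\le[F]_u$.
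\end{IEEEproof}

The next lemma raises an approximation error to any fixed power, at all points at once, at the cost of a constant factor in the dimension. It is a metric analogue of the fact that vanishing to order $m$ at $K$ points imposes at most $m^dK$ linear conditions. Its constants do not depend on the positions of the points, which is why we need no separation.

\begin{lemma}
\textbf{(Raising the error to a power)}
For every finite-dimensional subspace $Y\subset\ell^2$ and every integer $m\ge2$, there is a subspace $Y'$ with $\dim Y'\le2m^{d+1}\dim Y$ such that
\begin{equation*}
  \dist\big(\psi(\sqrt m\,z),Y'\big)\le\sqrt2\,\dist\big(\psi(z),Y\big)^{m}\qquad\text{for all } z\in\R^d.
\end{equation*}
\label{lem:power}
\end{lemma}

\begin{IEEEproof}
Define $V:\ell^2\to(\ell^2)^{\otimes m}$ by
\begin{equation*}
  V\mathbf e_\gamma=m^{-|\gamma|/2}\sum_{\alpha_1+\cdots+\alpha_m=\gamma}
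  \sqrt{\frac{\gamma!}{\alpha_1!\cdots\alpha_m!}}\;
  \mathbf e_{\alpha_1}\otimes\cdots\otimes\mathbf e_{\alpha_m}.
\end{equation*}
By the multinomial theorem, $V$ is an isometry. Comparing coefficients shows that $V\psi(\sqrt m\,z)=\psi(z)^{\otimes m}$. Let $\Pi$ be the orthogonal projection onto $Y$, and put $A=V^*(\mathrm{Id}-\Pi)^{\otimes m}V$. Then $0\preceq A\preceq\mathrm{Id}$ and
\begin{equation}
  \big\langle A\psi(\sqrt m\,z),\psi(\sqrt m\,z)\big\rangle=\dist(\psi(z),Y)^{2m}.
  \label{eq:A}
\end{equation}
Let $\Pi_i$ act as $\Pi$ on the $i$th tensor factor. These projections commute, so $\mathrm{Id}-(\mathrm{Id}-\Pi)^{\otimes m}\preceq\sum_i\Pi_i$. By symmetry,
$\tr(\mathrm{Id}-A)\le m\sum_\gamma\|\Pi_1V\mathbf e_\gamma\|^2$.

Different terms of $V\mathbf e_\gamma$ have different $(\alpha_2,\ldots,\alpha_m)$, so they remain orthogonal after $\Pi_1$ is applied. Writing $\alpha=\alpha_1$ and $\beta=\gamma-\alpha$, we find
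\begin{equation*}
  \sum_\gamma\|\Pi_1V\mathbf e_\gamma\|^2
  =\sum_\alpha\frac{\|\Pi\mathbf e_\alpha\|^2}{m^{|\alpha|}}
   \sum_\beta\binom{\alpha+\beta}{\alpha}\Big(1-\frac1m\Big)^{|\beta|}
  =m^d\dim Y,
\end{equation*}
because the inner sum equals $m^{|\alpha|+d}$. Let $Y'$ be spanned by the eigenvectors of the trace class operator $\mathrm{Id}-A$ with eigenvalues above $1/2$. Then $\dim Y'\le2m^{d+1}\dim Y$, and $\langle Ag,g\rangle\ge\frac12\dist(g,Y')^2$ for every $g\in\ell^2$. The claim follows from \eqref{eq:A}.
\end{IEEEproof}

We spend this extra accuracy on passing from $\psi(\sqrt\theta\,z)$ to $\psi(z)$.

\begin{lemma}
\textbf{(Sparse approximation)}
There is a signed measure $\nu'$ on $Q$ with at most $n=\lceil C_1N\log N\rceil$ atoms, where $C_1\ge1$ is a constant, such that the polynomial $P(u)=\langle\int\psi_D\,\dif\nu',\psi(u)\rangle$ satisfies
\begin{equation}
  [F-P]_u\le\tfrac16[F]_u\qquad\text{for all } u\in Q.
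  \label{eq:approx}
\end{equation}
\label{lem:sparse}
\end{lemma}

\begin{IEEEproof}
Apply Lemma~\ref{lem:power} to the space $Y$ that defines $w$, with $m=32db+4$. Let $S_l$ be the diagonal operator that multiplies $\mathbf e_\gamma$ by $(m\theta)^{-|\gamma|/2}$ if $|\gamma|\le l$, and by $0$ otherwise. Then $\|S_l\|\le N^{bl/2}$ and $S_l\psi(\sqrt{m\theta}\,z)=\psi_l(z)$. Hence
\begin{equation}
  \dist(\psi_l(z),S_lY')\le\sqrt2\,N^{bl/2}\,w(z)^{16db+2}.
  \label{eq:rescale}
\end{equation}
Let $j$ run through $L,2L,4L,\ldots$, ending at the first value that is at least $D$. Put $l_j=\min\{32dj,D\}$ and $U=\sum_jS_{l_j}Y'$. There are $O(\log N)$ summands, so $\dim U=O(N\log N)$. We claim that
\begin{equation}
  \dist(\psi_D(z),U)\le3w(z)^2\qquad\text{for all } z\in Q.
  \label{eq:U}
\end{equation}
Take the largest $j$ in the list with $w(z)\le N^{-j}$, which exists by Lemma~\ref{lem:mass}. By \eqref{eq:rescale}, $\dist(\psi_{l_j}(z),U)\le\sqrt2\,w(z)^2$. If $l_j=D$, this proves \eqref{eq:U}. Otherwise $l_j=32dj$ and $j$ is not the last value, so $w(z)>N^{-2j}$. In this case \eqref{eq:tail} gives
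\begin{equation*}
  \|\psi_D(z)-\psi_{l_j}(z)\|\le N^{-l_j/(8d)}=N^{-4j}\le w(z)^2,
\end{equation*}
and \eqref{eq:U} follows again.

Write $\nu=\nu_T+\xi$, where $\nu_T$ is the restriction of $\nu$ to $T$ and $\xi\ge0$. By Carath\'eodory's theorem, there is a measure $\xi'\ge0$ on $Q$, with at most $\dim U+2$ atoms, that gives the same integrals as $\xi$ to $w$ and to the orthogonal projection of $\psi_D$ onto $U$. Let $\nu'=\nu_T+\xi'$. By \eqref{eq:U} and Lemma~\ref{lem:mass}, for every $u\in Q$,
\begin{equation*}
  \Big\|\int\psi_D\,\dif(\nu-\nu')\Big\|
  \le3\int w^2\,\dif(\xi+\xi')
  \le6N^{-L}\int w\,\dif\nu
  \le6N^{-L}[F]_u .
\end{equation*}
Together with \eqref{eq:trunc} and \eqref{eq:local}, this gives $[F-P]_u\le14e^{R^2}N^{-L}[F]_u$. Since $R^2\le2dL^{2/3}$, the factor is at most $1/6$ for large $N$.
\end{IEEEproof}

In the original variable, the polynomial $p(s)=P(\sqrt2\,s/\sigma)$ belongs to the family
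\begin{equation*}
  \mathcal P=\Big\{s\mapsto\sum_{i=1}^n c_i\sum_{l=0}^D\frac{(s\cdot\zeta_i)^l}{l!}\ :\ c_i\in\R,\ \zeta_i\in\R^d\Big\}.
\end{equation*}
This family has $k=(d+1)n$ parameters and does not depend on $h$, $K$ or $\sigma$. For $p\in\mathcal P$, define
\begin{equation*}
  Z_p=\big\{s\in I:\ |\partial_i\partial^\gamma p(s)|>\Lambda|\partial^\gamma p(s)|\ \text{ for some } i\le d,\ |\gamma|\le D\big\}.
\end{equation*}
By induction on $|\gamma|$,
\begin{equation}
  s\in I\setminus Z_p\quad\Longrightarrow\quad|\partial^\gamma p(s)|\le\Lambda^{|\gamma|}|p(s)|\quad\text{for all }\gamma.
  \label{eq:regular}
\end{equation}

The last lemma is the only place where randomness is used. Its proof is the double sampling argument for $\varepsilon$-nets \cite{hw}. We also need Warren's theorem \cite{warren}, in the form given in \cite[Corollary 2.1]{gj}: if $H\ge k$, then $H$ real polynomials of degree at most $\Delta\ge1$ in $k$ variables realise at most $(8e\Delta H/k)^k$ sign vectors in $\{-,0,+\}^H$.

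\begin{lemma}
\textbf{(Few exceptional samples)}
With probability at least $1-N^{-N}$, every set $Z_p$ with $p\in\mathcal P$ contains fewer than $M_0=(2\kappa+2d+5)k$ of the samples.
\label{lem:random}
\end{lemma}

\begin{IEEEproof}
Let $g$ be a non-zero univariate polynomial of degree at most $D$. Its logarithmic derivative is a sum of at most $D$ simple fractions. So $|g'|\le\Lambda|g|$ at every real point whose distance from the real parts of the roots is at least $D/\Lambda$. The set $\{|g'|>\Lambda|g|\}$ therefore has length at most $2D^2/\Lambda$, and it is empty when $g=0$. Applying this on lines parallel to the axes gives
\begin{equation}
  \operatorname{vol}(Z_p)\le2d(D+1)^{d+2}/\Lambda\le\tfrac12N^{-3\kappa-1}.
  \label{eq:vol}
\end{equation}

We may assume $M_0\le M$. Fix a set $J$ of $M_0$ indices, and let $E$ be the event that some $Z_p$ contains $s_j$ for all $j\in J$. Put $W=N^{\kappa+1}$. Take independent points $s_{j,l}$, for $j\in J$ and $1\le l\le W$, with $s_{j,l}$ distributed as $s_j$ and $s_{j,1}=s_j$. For a map $\pi:J\to\{1,\ldots,W\}$, let $E_\pi$ be the event that some $Z_p$ contains exactly those $s_{j,l}$ with $l=\pi(j)$. These events are semialgebraic, hence measurable, and by symmetry they have a common probability $\eta$.

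Condition on the original samples and suppose that $E$ holds, with witness $p$. There are fewer than $N^{2\kappa+1}$ additional points, each with density at most $N^\kappa$. By \eqref{eq:vol}, they all avoid $Z_p$ with probability at least $1/2$. Hence $\Pr(E)\le2\eta$.

Now fix all the points $s_{j,l}$. Which of them lie in $Z_p$ is determined by the signs of the quantities
$(\partial_i\partial^\gamma p(s_{j,l}))^2-\Lambda^2(\partial^\gamma p(s_{j,l}))^2$.
These are polynomials of degree at most $2D+2$ in the $k$ parameters of $p$. Their number lies between $k$ and $d(D+1)^dN^{2\kappa+1}$. By Warren's theorem, at most $N^{(2\kappa+2d+4)k}=N^{M_0-k}$ of the $W^{M_0}$ events $E_\pi$ can hold together. Thus $\eta\le N^{M_0-k}W^{-M_0}=N^{-k-\kappa M_0}$. There are at most $N^{\kappa M_0}$ choices of $J$, so the probability of failure is at most $2N^{-k}\le N^{-N}$.
\end{IEEEproof}

We can now finish the proof. Assume the event of Lemma~\ref{lem:random}. Given $K$, $\sigma$ and $h$, take $P$ from Lemma~\ref{lem:sparse}, and let $p\in\mathcal P$ be the corresponding polynomial in $s$. All but $M_0=O(N\log N)$ samples lie outside $Z_p$. Let $s_j$ be one of them, and put $u=\sqrt2\,s_j/\sigma$.

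Since $\sigma\le1$, \eqref{eq:regular} implies $|\partial^\gamma P(u)|\le\Lambda^{|\gamma|}|P(u)|$ for all $\gamma$. As $r\Lambda=2/N$, it follows that $[P]_u\le2|P(u)|$. By \eqref{eq:approx},
\begin{equation*}
  [F]_u\le2|P(u)|+[F-P]_u\le2|F(u)|+3[F-P]_u\le2|F(u)|+\tfrac12[F]_u .
\end{equation*}
The quantity $[F]_u$ is finite by \eqref{eq:local}, so $|F(u)|\ge[F]_u/4$. If $|u'-u|\le r/8$, the Taylor series of $F$ at $u$ gives $|F(u')-F(u)|\le[F]_u/8$, and so $|F(u')|\ge[F]_u/8$. For $C$ large enough, this applies to $u'=\sqrt2\,s/\sigma$ whenever $s\in I$ and $|s-s_j|\le N^{-C}$. Then \eqref{eq:dictionary} and \eqref{eq:global} yield
\begin{equation*}
  \|h\|_\phi\le8N^{C_0K}e^{(de^2+1)R^2/2}\,|(\phi*h)(s)| .
\end{equation*}
Since $R^2=2d/\sigma^2$, this proves \eqref{eq:main}.

\subsection{Proof of Theorem \ref{thm:cert}}

Let $f_0(t)=\prod_k|t-t_k|^2$, and let $f$ be either $f_0$ or $1-f_0$. For $h\in\mathcal H_K$, we have $\int f\,\dif h=\int g\,\dif\nu$, where $g(z)=f(\sigma z/\sqrt2)\,e^{|z|^2/2}$. Cauchy's estimates for the entire extension of $g$, on polydiscs of radius $1$, give
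\begin{equation*}
  \|g\|_{(2K)}\le(2K)!\,\big(1+(4d)^K\big)\,e^{R^2+d}.
\end{equation*}
Also, $|\int z^\beta\dif\nu|\le\sqrt{\beta!}\,\|h\|_\phi$ by \eqref{eq:dictionary}. Lemma~\ref{lem:moments} therefore shows that $|\int f\,\dif h|\le N^{C_2K}e^{C_2/\sigma^2}\|h\|_\phi$ for a constant $C_2$. At least one index of $J$ satisfies \eqref{eq:main}. After enlarging $C$, which preserves Theorem~\ref{thm:zeros}, we obtain
\begin{equation}
  \max\Big\{\|h\|_\phi,\ \Big|\int f_0\,\dif h\Big|,\ \Big|\int(1-f_0)\,\dif h\Big|\Big\}
  \le B\max_{j\in J}|(\phi*h)(s_j)|
  \qquad\text{for all } h\in\mathcal H_K .
  \label{eq:key}
\end{equation}
Part 1 is the case $h=\hat x-x$, since $\int f_0\,\dif x=0$.

For part 2, consider two sets of continuous functions on $I$. The first is the compact convex set of functions $1-f_0-q_\lambda$, where $\lambda$ is supported on $J$ and $\|\lambda\|_1\le B$. The second is the closed convex cone of non-negative functions that vanish at every $t_k$. Suppose that they are disjoint. By the Hahn--Banach theorem, some finite signed measure $h$ has a non-negative integral against every function in the cone and a negative integral against every function in the first set. The former property says that $h\ge0$ outside the sources, so $h\in\mathcal H_K$. Maximising over $\lambda$ in the latter gives
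\begin{equation*}
  \int(1-f_0)\,\dif h+B\max_{j\in J}|(\phi*h)(s_j)|<0,
\end{equation*}
which contradicts \eqref{eq:key}. So the two sets meet, and a common element gives $\lambda^*$ satisfying \eqref{eq:cert}. This vector is feasible for \eqref{eq:dual} and has $\mathbf y^T\lambda^*=\sum_ka_k$. It is optimal by weak duality.

\subsection{Proof of Theorem \ref{thm:limits}}

\emph{Part 1.} Suppose that the first coordinate takes at most $K$ values. Choose $K+1$ points of $I$ on a line parallel to the first axis. Since $\phi$ factorises over the coordinates, the equations $(\phi*h)(s_j)=0$ impose at most $K$ linear conditions on a measure $h$ supported on these points. Let $h=h_+-h_-$ be a non-zero solution. As $\phi>0$, both parts are non-zero, so each has at most $K$ atoms. They have the same samples, and we take $x$ to be one whose mass is at least that of the other.

\emph{Part 2.} Let $\Omega$ be the ball of radius $1/4$ about $c$, and take distinct points $s_j$ on its boundary. By rotational symmetry, there is $\rho>0$ with $\rho\int_\Omega\phi(t-s_j)\,\dif t=\phi(c-s_j)$ for all $j$. Distinct translates of $\phi$ are linearly independent on $\Omega$, so the matrix $G_{ij}=\int_\Omega\phi(t-s_i)\phi(t-s_j)\,\dif t$ is invertible. For every nearby configuration, we can therefore solve
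\begin{equation*}
  \sum_iG_{ji}\,g_i=\phi(c-s_j)-\rho\int_\Omega\phi(t-s_j)\,\dif t,\qquad j=1,\ldots,M,
\end{equation*}
with $\sum_i|g_i|<\rho$. The positive density $\rho+\sum_ig_i\phi(t-s_i)$ on $\Omega$ then has the same samples as $\delta_c$.

\emph{Part 3.} Let $c_j$ be the vertex corresponding to $s_j$. For $i\ne j$,
\begin{equation*}
  (c_j-c)\cdot(s_j-s_i)\ge\frac{1-\cos(2\pi/M)}{16}-\frac1{2M^3}\ge\frac1{4M^2}.
\end{equation*}
Form the matrix with $(i,j)$ entry $\phi(c_j-s_i)/\phi(c-s_i)$, and divide each column by its diagonal entry. The resulting matrix $G$ has unit diagonal, and its other entries are $\exp(2(c_j-c)\cdot(s_i-s_j)/\sigma^2)\le1/(4M)$. By the Neumann series, every entry of $G^{-1}(1,\ldots,1)^T$ lies within $1/3$ of $1$. Undoing the column scaling gives positive weights on the vertices that reproduce the samples of $\delta_c$.

\emph{Part 4.} For small $\delta>0$, the function $F(u)=\delta^{1-2K}(e^{\delta u_1}-1)^{2K-1}$ comes from a measure $\nu$ on $Q$ with $K$ positive and $K$ negative atoms. Its moment $\int z_1^{2K-1}\dif\nu$ equals $(2K-1)!$. By \eqref{eq:dictionary}, which holds for every $\sigma$, the corresponding $h\in\mathcal H_K$ has $\|h\|_\phi\ge\sqrt{(2K-1)!}$. On the other hand, $\sup_I|\phi*h|\le\sup_Q|F|$, and the right-hand side tends to $(\sqrt2/\sigma)^{2K-1}$ as $\delta\to0$.

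\section{Conclusion}

For fixed dimension and fixed width $\sigma\le1$, non-negative Gaussian super-resolution on a cube needs neither separated sources nor structured samples. With high probability, $O(K\log K)$ arbitrary locations, perturbed at random by an inverse power of $K$, determine every signal with $K$ sources. They also supply the certificates on which the dual approach relies.

We have not removed the logarithm, which comes from the $O(\log N)$ levels of accuracy in Lemma~\ref{lem:sparse}. The constants are large, and the exponent in the condition $N\ge\sigma^{-3d}$ has not been optimised. Some such condition is needed for arbitrary starting locations, but we do not know whether it is needed for samples drawn uniformly from the cube.

\end{document}
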